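\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lem}[tm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[tm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Time-changed Stochastic Control and the Price of Not Knowing the Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum principle of Nane and Ni for systems time-changed by an inverse subordinator lets the controller know the whole clock in advance. We determine how much this knowledge can be worth for a drift-controlled Brownian motion in $\R^n$ with quadratic control cost, a continuous nonnegative running cost and no terminal cost, when all terms run on the random clock. For every strictly increasing subordinator, a controller who sees only the past needs to pay at most $Cn/\log^2(n+1)$ times the informed optimum, with $C$ absolute. An example shows that this order is attained for every stable subordinator. For stable subordinators and convex running costs, the exact order is $\sqrt n$.
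\end{abstract}

\maketitle

\section{Introduction}

A good plan depends on how long it has to last. In a time-changed system the deadline $T$ is fixed, but the operational time $E_T$ that elapses before the deadline is random. A controller who is told $E_T$ can prepare for a long run exactly when a long run is coming. A controller who only watches the clock cannot.

Nane and Ni \cite{nn} proved a sufficient maximum principle for L\'evy noise time-changed by an inverse subordinator. Their filtration \cite[(2.5)]{nn} contains the entire path of $E$ at time zero, and their optimal controls use it. In their linear regulator \cite[Example 3.2]{nn}, the feedback gain at time $t$ is a function of $E_T-E_t$. It is natural to ask how close one can come to their optimum without this information.

The theory has since been extended to forward-backward systems by Chen, Ye and Chen \cite{cyc}. Zhang and Chen obtained maximum principles for controls adapted to the sub-diffusion, first for subordinators with positive drift \cite{zc1} and then for all strictly increasing ones \cite{zc2}. They developed dynamic programming in \cite{zc3}. Filtrations with and without the future of the clock appear earlier in Di Nunno and Sjursen \cite{ds}, and Camilli, De Maio and Iacomini \cite{cdi} study a Hopf--Lax formula averaged over the clock. To our knowledge, none of this literature bounds the optimal cost without foresight by a multiple of the optimal cost with it. Such bounds are called prophet inequalities in optimal stopping \cite{hk}. See \cite{bss} for information relaxations, and \cite{fgrw} for a comparison of this kind when a drift is unknown.

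We consider the $\R^n$-valued process
\begin{equation}\label{state}
dX(t)=u(t)\,dE_t+\sigma\,dB_{E_t},\qquad X(0)=x_0,\quad \sigma>0,
\end{equation}
and the performance function
\begin{equation}\label{cost}
J(u)=\E\int_0^T\Big(f(X(t))+\frac12|u(t)|^2\Big)dE_t,
\end{equation}
where $f\ge0$ is continuous and not identically zero. The case $n=1$, $f(x)=x^2/2$ is the regulator of \cite{nn} without jumps or terminal cost. Let $W$ be the infimum of $J$ when the clock is known in advance, and $V$ the infimum when only its past is known. Let $\mathcal R_n$ be the supremum of $V/W$ over all $f$, and $\mathcal R_n^{\rm cvx}$ the supremum over convex $f$. Convexity is the hypothesis under which the sufficient maximum principle applies to \eqref{cost}.

We prove that, for every strictly increasing subordinator and all $T$, $\sigma$, $x_0$,
\begin{equation}\label{main1}
\mathcal R_n\le C\frac{n}{\log^2(n+1)},
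\end{equation}
where $C$ is an absolute constant. For the $\alpha$-stable subordinator, $0<\alpha<1$, we prove that
\begin{equation}\label{main2}
\mathcal R_n\ge c_\alpha\frac{n}{\log^2(n+1)}
\qquad\text{and}\qquad
c_\alpha\sqrt n\le\mathcal R_n^{\rm cvx}\le C_\alpha\sqrt n,
\end{equation}
with positive constants depending only on $\alpha$. So in this model foresight can be removed at the price of a constant factor in each dimension, and \eqref{main1} cannot be improved. If the Brownian motion is replaced by a compensated Poisson process, which \cite{nn} allows, no bound uniform in $f$ and $T$ holds even for $n=1$. We do not treat terminal costs or $dt$ terms, and the upper bound $\sqrt n$ is proved only for stable clocks.

The order $n/\log^2n$ arises as follows. A plan made for a horizon $K$ can be prolonged by running it backwards and forwards, at an extra cost of order $n/K$ per unit time. In the critical case the clock outlasts $K$ with a probability that is a negative power of $n$, and then it does so by about $K/\log n$. This gives one logarithm. The second comes from Gaussian isoperimetry: unless the informed controller pays at least of order $\log n$ for the horizon $K$, its decisions can be postponed cheaply.

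Section 2 defines the two control problems and collects the common tools. Section 3 treats general running costs and Section 4 convex ones. In each of them the upper bound comes first and is followed by an example attaining it.

\section{Preliminaries}

Let $D$ be a strictly increasing subordinator, let $E_t=\inf\{s>0:D(s)>t\}$, and put $\tau=E_T$. The process $E$ is continuous and $\tau$ has all moments. Since $dE_t$ does not charge the intervals on which $E$ is constant, we may write $u(t)=a(E_t)$ and $X(t)=Y(E_t)$. A translation and a dilation of space reduce the problem to $x_0=0$ and $\sigma=1$ without changing $V/W$. Then
\begin{equation}\label{oper}
Y(s)=B_s+\int_0^sa(r)\,dr,\qquad J=\E\int_0^\tau\Big(f(Y(s))+\frac12|a(s)|^2\Big)ds .
\end{equation}

We use the weak formulation. A \emph{control} consists of a filtration $(\mathcal H_s)$, an $(\mathcal H_s)$-Brownian motion $B$, an adapted copy of $D$ independent of $B$, and a progressively measurable square integrable process $a$, set to zero after $\tau$. It is \emph{informed} if $D$ is $\mathcal H_0$-measurable. It is \emph{uninformed} if, for each $s$, the increments of $(B,D)$ after $s$ are independent of $\mathcal H_s$. The values $W$ and $V$ are the infima of $J$ over these two classes. Adding $\sigma(D)$ to the filtration makes an uninformed control informed, so $W\le V$.

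If $D$ is $\alpha$-stable, the cost is unchanged when $Y(s)$, $a(s)$, $D(s)$, $f(y)$, $T$ are replaced by
\[
k^{-1/2}Y(ks),\quad k^{1/2}a(ks),\quad k^{-1/\alpha}D(ks),\quad kf(k^{1/2}y),\quad k^{-1/\alpha}T .
\]
Hence $\mathcal R_n$ and $\mathcal R_n^{\rm cvx}$ do not depend on $T$ in that case.

We write $\Ent$ for relative entropy and $P_0$ for Wiener measure. The next lemma is standard; see \cite{bd,fol,leh,leo}.

\begin{lem}[Entropy and Drift]\label{entropy}
\textup{(a)} If $B$ is a Brownian motion in some filtration and $a$ is progressively measurable, the law of $Y=B+\int_0^\cdot a\,dr$ on $[0,s]$ has entropy at most $\frac12\E\int_0^s|a|^2dr$ relative to $P_0$. Hence, for a measurable functional $\Phi$ of the path on $[0,s]$ that is bounded above,
\begin{equation}\label{gibbs}
\E\Phi(Y)\le\frac12\E\int_0^s|a|^2dr+\log\E e^{\Phi(B)} .
\end{equation}

\textup{(b)} Let $\omega$ be an $(\mathcal H_s)$-Brownian motion under $P$, and let $\Pi$ have finite entropy relative to $P$ on each $\mathcal H_s$. Then there is a predictable $a$ such that $\omega-\int_0^\cdot a\,dr$ is an $(\mathcal H_s)$-Brownian motion under $\Pi$, and $\frac12\E_\Pi\int_0^s|a|^2dr$ is at most the entropy on $\mathcal H_s$.
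\end{lem}

\begin{lem}[Tail of the Clock]\label{clock}
For $s,t>0$ and $\lambda\ge1$,
\begin{equation}\label{ifra}
P(E_t>\lambda s)\le P(E_t>s)^\lambda .
\end{equation}
If $D$ is $\alpha$-stable and $\gamma=1/(1-\alpha)$, then also
\begin{equation}\label{rev}
P(E_t>\lambda s)\ge P(E_t>s)^{\lambda^\gamma}.
\end{equation}
\end{lem}

\begin{proof}
Esary, Marshall and Proschan \cite{emp} proved that $P(D(\lambda s)\le t)\le P(D(s)\le t)^\lambda$ for compound Poisson subordinators. Every subordinator is a limit in law of these. So the inequality holds in general for $t$ outside a countable set, and for all $t$ by right continuity. Since $P(D(s)\le t)=P(E_t\ge s)$, taking right limits in $s$ gives \eqref{ifra}.

By Kanter's representation \cite{kan}, in the stable case $E_t^\gamma$ is distributed as a standard exponential variable divided by an independent positive variable $\xi$. Thus $P(E_t>s)=\E e^{-s^\gamma\xi}$, and \eqref{rev} is Jensen's inequality.
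\end{proof}

Define
\[
Z(s,y)=\E\exp\Big(-\int_0^sf(y+B_r)\,dr\Big),\qquad w=-\log Z,\qquad q=1-Z,
\]
and $Q(t,y)=\E q(E_t,y)$, with $Q=0$ for $t\le0$. We omit the argument $y$ when it is zero. Note that $q\le w$, and that $w\le2q$ when $q\le1/2$. Confining $B$ to a ball shows that $w(s)=O(s)$ as $s\to\infty$.

Call $f$ \emph{regular} if it is smooth and its derivatives of every positive order are bounded. In that case $\partial_sZ=\frac12\Delta Z-fZ$, and the spatial derivatives of $w$ are bounded on bounded time intervals. This justifies the uses of It\^o's formula below.

\begin{lem}\label{reduce}
\textup{(a)} $W=\E w(\tau)$. In particular $0<Q(T)\le W<\infty$.

\textup{(b)} If $V\le LW$ for all regular $f$, then $V\le LW$ for all continuous $f$. The same holds within the class of convex $f$.
\end{lem}

\begin{proof}
Let $P^*$ be the law of $(Y,D)$ when $a=0$.

(a) Applying \eqref{gibbs} conditionally on $D$, with $\Phi=-\int_0^\tau f$, gives $W\ge\E w(\tau)$. Conversely, the density $\exp(w(\tau)-\int_0^\tau f(Y)\,ds)$ with respect to $P^*$ preserves the law of $D$. Lemma \ref{entropy}(b), in the filtration of $Y$ enlarged by $\sigma(D)$, turns it into an informed control of cost at most $\E w(\tau)$.

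(b) Both values are continuous in $f$ for the uniform norm, so mollification gives the inequality for Lipschitz $f$. For continuous $f$, the Lipschitz functions $f_k(y)=\inf_z(f(z)+k|y-z|)$ increase to $f$, and they are convex if $f$ is. Take uninformed controls whose $f_k$-cost is at most $LW+1/k$, and let $\Pi_k$ be the laws of $(Y,D)$. By Lemma \ref{entropy}(a), conditionally on $D$,
\[
\Ent(\Pi_k|P^*)+\E_{\Pi_k}\int_0^\tau f_k(Y)\,ds\le LW+1/k .
\]
The densities are therefore uniformly integrable, and a subsequence converges weakly in $L^1(P^*)$. By lower semicontinuity and monotone convergence, the limit $\Pi$ satisfies $\Ent(\Pi|P^*)+\E_\Pi\int_0^\tau f(Y)\,ds\le LW$. The law of $D$, and the independence of its future increments from the past of $(Y,D)$, pass to the limit.

Lemma \ref{entropy}(b) in the filtration of $(Y,D)$ now gives $a$ and $B$. The exponential martingales of $B$ and of $D$ have zero covariation, so $(B,D)$ is a L\'evy process in this filtration with independent components. We have an uninformed control of cost at most $LW$.
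\end{proof}

In all upper bounds we now assume that $f$ is regular. A \emph{plan} is a law $\Pi$ of a continuous path $\omega$ with $\omega_0=0$, on $[0,K]$ or on $[0,\infty)$. Its cumulative cost from the starting point $y$, assumed finite, is
\[
c(s)=\Ent\big(\Pi|_{[0,s]}\,\big|\,P_0\big)+\E_\Pi\int_0^sf(y+\omega_r)\,dr .
\]
For example, the density $\exp(-\int_0^Kf(y+\omega_r)\,dr)/Z(K,y)$ defines a plan with $c(K)=w(K,y)$, which we call the \emph{optimal plan for $K$}. Let $\bar V(t,y)$ be the infimum of $\E c(E_t)$ over plans on $[0,\infty)$ with $c(s)=O(s)$ as $s\to\infty$. By Lemma \ref{entropy}(b), a plan run independently of the clock is an uninformed control, so $V\le\bar V(T,0)$.

Statements made for the horizon $T$ and the starting point $0$ will also be applied to other pairs $(t,y)$. The next one uses the entropy approach to time reversal of F\"ollmer \cite{fol}.

\begin{lem}[Prolonging a Plan]\label{zigzag}
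Let $c$ be the cost of a plan on $[0,K]$, and suppose that $P(\tau>K)\le p\le1/e$. Then
\begin{equation}\label{zz}
\bar V(T,0)\le7\,\E c(\tau\wedge K)+\frac{2np}{\log(1/p)} .
\end{equation}
\end{lem}

\begin{proof}
After time $K$ we alternate backward and forward legs of duration $K/2$. In a backward leg starting at $z$, sample a fresh path from $\Pi(\cdot\,|\,\omega_K=z)$ and traverse it from time $K$ down to $K/2$. In a forward leg, sample from $\Pi(\cdot\,|\,\omega_{K/2}=z)$ and traverse it from $K/2$ up to $K$. By induction, each sampled path has unconditional law $\Pi$. By the chain rule, each leg adds to the entropy its mean conditional entropy relative to Brownian motion from its starting point.

Put $\mathcal E=\Ent(\Pi|P_0)$. A complete or partial forward leg adds at most $\mathcal E$. Consider a backward leg run down to time $t\in[K/2,K]$, and let $p_s$ be the density of $B_s$. Under $P_0(\cdot\,|\,\omega_K)$, the reversed path has density $p_t(\omega_t)/p_K(\omega_K)$ relative to Brownian motion from $\omega_K$. So the leg adds at most
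\[
\mathcal E+\E_\Pi\log\frac{p_t(\omega_t)}{p_K(\omega_K)}
=\mathcal E+\frac n2\log\frac Kt+\E_\Pi\Big[\frac{|\omega_K|^2}{2K}-\frac{|\omega_t|^2}{2t}\Big].
\]
With $a$ as in Lemma \ref{entropy}(b), the drift of $|\omega_s|^2/(2s)$ is
\[
\frac{\omega_s\cdot a}{s}+\frac n{2s}-\frac{|\omega_s|^2}{2s^2}\le\frac{|a|^2}2+\frac n{2s}.
\]
The added entropy is thus at most $2\mathcal E+n\log(K/t)\le2\mathcal E+2n(K-t)/K$.

The expected integral of $f$ over any leg is at most $c(K)-\mathcal E$, and $[K,s]$ meets at most $1+(s-K)/K$ legs of each kind. Therefore
\[
c(s)\le4c(K)+\big(3c(K)+2n\big)\frac{s-K}K,\qquad s>K .
\]
Let $\pi=P(\tau>K)$. By \eqref{ifra}, $\E(\tau-K)_+/K\le\int_1^\infty\pi^\lambda d\lambda\le\min(\pi,p/\log(1/p))$. Since $c(K)\pi\le\E c(\tau\wedge K)$, we obtain \eqref{zz}.
\end{proof}

\begin{lem}[Waiting]\label{wait}
Let $0<\ep\le1/2$ and $L\ge2$. Suppose that $\bar V(t,y)\le L\ep$ whenever $Q(t,y)=\ep$. If $W\le\ep$, then $V\le LW$.
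\end{lem}

\begin{proof}
The function $Q$ is continuous, and nondecreasing in $t$. So $Q_s=Q(T-D(s),B_s)$ is right continuous, has no upward jumps, and vanishes from time $\tau$ on. Also $Q_0\le W\le\ep$. Let $\rho$ be the first time that $Q_s\ge\ep$. Then $Q_\rho=\ep$ on $\{\rho<\tau\}$. Along the path of $B$,
\[
1-e^{-\int_0^\tau f}=\int_0^{\rho\wedge\tau}f(B_s)\,e^{-\int_s^\tau f}\,ds+\Big(1-e^{-\int_{\rho\wedge\tau}^\tau f}\Big).
\]
Taking expectations and using the strong Markov property of $(B,D)$,
\begin{equation}\label{qid}
Q_0=\E\int_0^{\rho\wedge\tau}f(B_s)(1-Q_s)\,ds+\ep P(\rho<\tau)
\ge\frac12\E\int_0^{\rho\wedge\tau}f(B_s)\,ds+\ep P(\rho<\tau).
\end{equation}

Fix $L'>L$. The cost of the control given by a fixed plan is continuous in $(t,y)$, by dominated convergence and the Lipschitz property of $f$. Hence $\{Q=\ep\}$ has a countable Borel partition such that, on each piece, a single plan gives a cost at most $L'\ep$. Use $a=0$ until $\rho$, and then start the plan of the piece containing $(T-D(\rho),B_\rho)$. This control is uninformed, and by \eqref{qid} it costs at most $L'Q_0\le L'W$.
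\end{proof}

The examples rest on the following lemma. Its second part shows that watching the clock gives little early warning of a long run.

\begin{lem}\label{lower}
Let $D$ be $\alpha$-stable and $p\in(0,1)$. Choose $T$ so that $G=\{\tau>4\}$ has probability $p$, and put $\delta=1/\log(1/p)$ and $\theta=2^{1-\alpha}-1$.

\textup{(a)} For $z\ge0$, $P(\tau>4+z\delta)\le pe^{-z/4}$ and $P(\tau>4-z\delta)\le pe^{\gamma z/4}$.

\textup{(b)} An uninformed control of cost $J$ satisfies
\[
\E\Big[\int_0^r|a(s)|\,ds\,\Big|\,G\Big]\le\Big(\frac{8\delta J}{\theta p}\Big)^{1/2}p^{\theta(4-r)/8},\qquad 0\le r\le4 .
\]

\textup{(c)} Let $\varphi\ge0$ be continuous and positive on a closed set $\Gamma$. If $f=k\varphi$ with $k$ large enough, every control with $J\le np$ satisfies $P(Y\text{ meets }\Gamma\text{ during }[0,4]\mid G)\le1/10$.
\end{lem}

\begin{proof}
Part (a) follows from Lemma \ref{clock} and $(1-x)^\gamma\ge1-\gamma x$ for $0\le x\le1$. The second bound is trivial when $z\delta\ge4$.

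For (b), put $S(t,r)=P(E_t>r)$, with $S=0$ for $t\le0$. Then $P(G|\mathcal H_s)=S(T-D(s),4-s)$. Since $(1+\theta)^\gamma=2$, \eqref{rev} gives $S(t,r)^2\le S(t,(1+\theta)r)$. By the Markov property and \eqref{ifra},
\[
\E\big[P(G|\mathcal H_s)^2\big]\le P\big(\tau>4+\theta(4-s)\big)\le p^{1+\theta(4-s)/4}.
\]
Now apply the Cauchy--Schwarz inequality to $\E\int_0^r|a(s)|P(G|\mathcal H_s)\,ds$, using $\E\int|a|^2ds\le2J$.

For (c), apply \eqref{gibbs} under $P(\cdot|G)$ to $\Phi=10(n+1)1_{\{\text{the path meets }\Gamma\}}-k\int_0^4\varphi$. A path that meets $\Gamma$ has $\int_0^4\varphi>0$, so $\log\E e^{\Phi(B)}\le1$ for large $k$. The conditional cost on $[0,4]$ is at most $J/p\le n$, and the claim follows.
\end{proof}

\section{Time-changed Control with a General Running Cost}

In this section we prove \eqref{main1} and show that it is attained. For $n$ larger than an absolute constant $n_0$, put
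\[
\ep=e^{-\log^2n},\qquad\eta=n^{-0.02},\qquad\Lambda=n^{0.55},\qquad A=n^{0.6}.
\]
We first show that $q$ cannot grow abruptly.

\begin{lem}\label{regular}
If $n\ge n_0$ and $0<s\le t\le s(1+1/\Lambda)$, then $q(t)+\ep\le e\,(q(s)+\ep)$.
\end{lem}

\begin{proof}
Let $k(s,y)=\partial_sq(s,y)=\E[f(y+B_s)\exp(-\int_0^sf(y+B_v)\,dv)]$. Dropping the integral of $f$ over $[0,r]$ gives
\[
k(s,0)\le\E k(s-r,B_r),\qquad \E q(s-r,B_r)\le q(s),\qquad 0<r<s .
\]
Multiply the first inequality by $2r$ and integrate by parts in $r$. The boundary terms vanish, and the density $p_r$ of $B_r$ satisfies $\partial_r(2rp_r(y))=(2+|y|^2/r-n)p_r(y)$. Hence
\[
s^2q'(s)\le\int_0^s\E\Big[\Big(2+\frac{|B_r|^2}r-n\Big)q(s-r,B_r)\Big]dr
\le s\Lambda q(s)+s\,\E(2+\xi-n-\Lambda)_+,
\]
where $\xi$ is chi-square with $n$ degrees of freedom. The last expectation is at most $\sqrt n\,e^{(2-\Lambda)/\sqrt n}\,\E e^{(\xi-n)/\sqrt n}$, which is below $\ep$ for large $n$. So $sq'\le\Lambda(q+\ep)$, and integration finishes the proof.
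\end{proof}

The next lemma is the main step. It gives a single plan that is good for all horizons up to $K$. The use of a small power of $Z$ is borrowed from reverse hypercontractivity \cite{bor}. We also use the Gaussian $L^1$ Poincar\'e inequality \cite{pis}: for Lipschitz $F$,
\begin{equation}\label{pisier}
\E|F(B_r)-\E F(B_r)|\le\sqrt{\pi r/2}\;\E|\nabla F(B_r)| .
\end{equation}

\begin{lem}[Postponing Decisions]\label{key}
If $n\ge n_0$ and $Z(K)\ge\eta$, there is a plan on $[0,K]$ with
\[
c(s)\le n^{0.95}\big(q(s)+\ep\big),\qquad 0\le s\le K .
\]
\end{lem}

\begin{proof}
Put $h(r,y)=Z(K-r,y)$ and $\Psi=\ep/(\ep+h^{1/A})$. We first prove that
\begin{equation}\label{doom}
\E\Psi(s,B_s)\le C\sqrt A\,\big(q(s)+\ep\big),\qquad0<s\le K .
\end{equation}
Fix $s$, let $t=\min(K,s(1+1/\Lambda))$, and write $\cL=\partial_r+\frac12\Delta$. In the expectations of the first two steps, functions are evaluated at $(r,B_r)$ with $r\le t$.

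\emph{Step 1: a differential inequality.} The function $g=-\log h$ satisfies $\cL g=\frac12|\nabla g|^2-f$. We have $\Psi=\psi(g)$, where $\psi'=\psi(1-\psi)/A$ and $|\psi''|\le\psi'/A$. Hence
\begin{equation}\label{lpsi}
\cL\Psi=\frac12(\psi'+\psi'')|\nabla g|^2-f\psi'\ge\frac A4\frac{|\nabla\Psi|^2}{\Psi}-f .
\end{equation}
To control the term $f$ we introduce a cutoff. Let $\chi(r,y)=Z(t-r,y)$ and $\kappa=1-(1-\chi)^2$. Then
\[
\cL\chi=f\chi,\qquad\cL\kappa=2(1-\chi)f\chi-|\nabla\chi|^2,\qquad\E(1-\chi)\le q(t).
\]
It\^o's formula for $\chi$ gives $\int_0^t\E[f\chi]\,dr=q(t)$, and for $\kappa$ it gives $\int_0^t\E|\nabla\chi|^2dr\le2q(t)$. Thus
\begin{equation}\label{nint}
N(r):=\E\big[f\chi+|\nabla\chi|^2\big]\qquad\text{satisfies}\qquad\int_0^tN(r)\,dr\le3q(t).
\end{equation}

Let $F=\kappa^2\Psi$, $b(r)=\E F$ and $I(r)=\E[\kappa^2|\nabla\Psi|^2/\Psi]$. We have
\[
\cL F=\kappa^2\cL\Psi+2\kappa\Psi\cL\kappa+\Psi|\nabla\kappa|^2+2\kappa\nabla\kappa\cdot\nabla\Psi .
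\]
The last two terms add up to at least $-\kappa^2|\nabla\Psi|^2/\Psi$. Using \eqref{lpsi}, $\kappa^2\le2\chi$ and $A\ge8$, we get
\begin{equation}\label{bprime}
b'\ge\frac A8I-2N .
\end{equation}

\emph{Step 2: isoperimetry.} Since $h\le1$ and $\E h\ge Z(K)\ge\eta$, the event $\{h\ge\eta/2\}$ has probability at least $\eta/2$. On it, $h^{1/A}\ge1/2$ and so $F\le2\ep$. Therefore
\[
\E|F-b|=2\E(b-F)_+\ge\eta(b-2\ep).
\]
On the other hand, by the Cauchy--Schwarz inequality,
\[
\E|\nabla F|\le\E\big[\kappa^2|\nabla\Psi|\big]+4\E\big[(1-\chi)|\nabla\chi|\big]\le\sqrt{bI}+4\sqrt{q(t)N}.
\]
Combining these with \eqref{pisier} and $\sqrt{2tbI}\le\eta b/2+tI/\eta$ gives
\[
b\le4\ep+\frac{2t}{\eta^2}I+\frac8\eta\sqrt{2tq(t)N}.
\]
Put $\beta=\eta^2A/(16t)$. By \eqref{bprime},
\[
\beta b-b'\le4\beta\ep+2N+\frac{8\beta}\eta\sqrt{2tq(t)N}.
\]
Integrate over $[s,t]$ against $e^{-\beta(r-s)}$. By \eqref{nint} and the Cauchy--Schwarz inequality,
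\[
b(s)\le e^{-\beta(t-s)}b(t)+4\ep+\big(6+2\sqrt{3A}\big)q(t).
\]
The first term is at most $\ep$. Indeed, if $t=K$ then $h(t,\cdot)=1$ and $b(t)\le\ep$. Otherwise $b(t)\le1$ and $\beta(t-s)=\eta^2A/(16(\Lambda+1))\ge\log^2n$. Finally $\Psi-F\le1-\kappa^2\le2(1-\chi)$, so \eqref{doom} follows from Lemma \ref{regular}.

\emph{Step 3: the plan.} Let $M_r=\exp(-\int_0^rf(\omega_v)\,dv)$. Under $P_0$, the process $U_r=M_rh(r,\omega_r)$ is a continuous martingale with $U_0\ge\eta$. Put $L=\log(4\ep^{-A})$, and let $\rho$ be the first time that $U_r=e^{-L}$, with $\rho=\infty$ if there is none. Our plan $\Pi$ has density $U_K/U_{\rho\wedge K}$. It applies no control until $\rho$, and then follows the optimal plan for the remaining time. Its cost is
\[
c(s)=\E_\Pi\big[\log(U_s/U_{\rho\wedge s})-\log M_s\big].
\]
On $\{\rho\le s\}$ the integrand equals $L+\log h(s,\omega_s)\le L$. On $\{\rho>s\}$ it equals $-\log M_s$, which is at most $L$ and hence at most $(L+1)(1-M_s)$. Since $\Pi=P_0$ up to time $\rho$,
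\[
c(s)\le LP_0(\rho\le s)+(L+1)q(s).
\]
Given $\rho\le s$, the event $U_s\ge\ep^A/2$ has probability at most $1/2$, by optional stopping. Thus
\[
P_0(\rho\le s)\le2P_0(M_s<1/2)+2P_0\big(h(s,\omega_s)<\ep^A\big)\le4q(s)+4\E\Psi(s,B_s).
\]
By \eqref{doom}, $c(s)\le CA^{3/2}(\log^2n)(q(s)+\ep)$. Since $A^{3/2}=n^{0.9}$, the lemma follows.
\end{proof}

\begin{tm}[Prophet Inequality for the Clock]\label{general}
There is an absolute constant $C$ such that, for the problem \eqref{state}--\eqref{cost} with any strictly increasing subordinator and any continuous $f\ge0$,
\[
V\le42\,n\,W\qquad\text{and}\qquad V\le C\frac n{\log^2(n+1)}\,W .
\]
\end{tm}

\begin{proof}
By Lemma \ref{reduce} we may take $f$ regular. Let $p=\min(1/e,\sqrt{W/n})$ and choose $K>0$ with $P(\tau>K)\le p\le P(\tau\ge K)$. Then $w(K)\le W/p$. Lemma \ref{zigzag}, applied to the optimal plan for $K$, gives
\begin{equation}\label{large}
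V\le7W/p+2np\le7eW+9\sqrt{nW}.
\end{equation}

For small $W$ we choose $K$ differently. If $g$ is $w(\cdot,y)$ or $q(\cdot,y)$, and $t,l>0$, there is $K>0$ with
\begin{equation}\label{choice}
g(K)\le l,\qquad P(E_t>K)\le\E g(E_t)/l .
\end{equation}
To see this, solve $g(K)=l$ and use Markov's inequality, or take $K$ large if $g<l$ everywhere.

We prove the first bound. For $W\ge1/6$ it follows from \eqref{large}. At a point with $Q(t,y)=1/6$, use \eqref{choice} with $g=q(\cdot,y)$ and $l=1/2$. Lemma \ref{zigzag} for the optimal plan gives $\bar V(t,y)\le7\log2+2n/(3\log3)\le6n$. By Lemma \ref{wait}, $V\le36nW$ when $W\le1/6$.

It remains to prove the second bound for large $n$. There are three cases.

If $W\ge n^{-1/2}$, then \eqref{large} gives $V\le(7e+9n^{3/4})W$.

If $\ep\le W<n^{-1/2}$, use \eqref{choice} with $g=w$ and $l=\log(1/\eta)$. Then $Z(K)\ge\eta$ and $P(\tau>K)\le50W/\log n\le n^{-1/2}$. Lemmas \ref{key} and \ref{zigzag} give
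\[
V\le7n^{0.95}(W+\ep)+\frac{200\,nW}{\log^2n}\le\Big(14n^{0.95}+\frac{200\,n}{\log^2n}\Big)W .
\]

If $W<\ep$, consider any point with $Q(t,y)=\ep$ and use \eqref{choice} with $g=q(\cdot,y)$ and $l=1/2$. The same two lemmas give
\[
\bar V(t,y)\le14n^{0.95}\ep+\frac{4n\ep}{\log(1/(2\ep))}\le\frac{Cn}{\log^2n}\,\ep ,
\]
and Lemma \ref{wait} completes the proof.
\end{proof}

\begin{exmp}[A Refuge that Closes Early]\label{gate}
Let $D$ be $\alpha$-stable. We show that
\[
\mathcal R_n\ge c_\alpha\,n/\log^2(n+1).
\]
Since $V\ge W$, we may assume that $n$ is large in terms of $\alpha$. Use Lemma \ref{lower} with $p=n^{-4/\theta}$, so that $\delta=\theta/(4\log n)$. Write $y=(y_1,y')\in\R\times\R^m$ with $m=n-1$, and put
\[
\ell(y)=|y'|^2/m,\qquad R=1+\sqrt{8\log(1/p)}.
\]
Define a closed set $\Gamma$ and an open set $O\supset\Gamma$ by
\begin{align*}
\Gamma&=\{y_1=R,\ \ell\ge1\}\cup\{y_1\le R,\ \ell\ge4-\delta\},\\
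O&=\{|y_1-R|<1,\ \ell>1/2\}\cup\{y_1<R+1,\ \ell>4-2\delta\}.
\end{align*}
Let $f=k\min(1,\operatorname{dist}(\cdot,O^c))$, with $k$ as in Lemma \ref{lower}(c).

Along an uncontrolled path, $\ell$ measures time. Indeed, $\ell(B_s)-s$ is a martingale whose $j$th absolute moment at $s=4$ is $O(m^{-j/2})$. By Doob's inequality with $j$ large, the event
\[
\Omega_0=\{|\ell(B_s)-s|\le\delta/4\text{ for all }s\le4\}
\]
has probability at least $1-p$. So the half-space $\{y_1>R+1\}$ is a refuge which is walled off by about time $1$, and which is needed only if the clock runs until about time $4$.

\emph{The informed value.} For $s\le4-3\delta$, the path $B$ avoids $O$ during $[0,s]$ on the event $\Omega_0\cap\{\max_{[0,4]}B^1<R-1\}$. This event has probability at least $1-2p$, so $w(s)\le4p$.

For arbitrary $s$, the path avoids $O$ during $[0,s]$ if $\Omega_0$ occurs, $B^1_{1/4}\ge R+2$, and $B^1-B^1_{1/4}>-1$ on $[1/4,1/4+s]$. These three events are independent. Hence $Z(s)\ge c\,e^{-CR^2}(1+s)^{-1/2}$, and $w(s)\le C_\alpha\log n+s$. By Lemmas \ref{reduce}(a) and \ref{lower}(a),
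\begin{equation}\label{gatew}
W\le4p+\E\big[(C_\alpha\log n+\tau)1_{\{\tau>4-3\delta\}}\big]\le C'_\alpha\,p\log n .
\end{equation}

\emph{The uninformed value.} Suppose that an uninformed control has $J\le\theta pm\delta/51200$. Lemma \ref{lower}(b) gives
\[
\E\Big[\int_0^4|a|\,ds\,\Big|\,G\Big]\le\frac{\delta\sqrt m}{80},\qquad
\E\Big[\int_0^2|a|\,ds\,\Big|\,G\Big]\le\frac{\sqrt m}n .
\]
Recall that $B$ is independent of $G$ and that $R\to\infty$ with $n$. By these bounds and Lemma \ref{lower}(c), the following hold together with probability at least $1/2$ given $G$:
\[
\Omega_0,\qquad Y_1(2)<R,\qquad\int_0^4|a|\,ds\le\frac{\delta\sqrt m}8,\qquad Y\text{ avoids }\Gamma\text{ during }[0,4].
\]
On this event, $\sqrt{\ell(Y(s))}\ge\sqrt{s-\delta/4}-\delta/8$ for $2\le s\le4$. So $\ell(Y)\ge1$ on $[2,4]$, and $\ell(Y(4))\ge(2-\delta/4)^2\ge4-\delta$. If $Y_1$ reaches $R$ during $[2,4]$, then $Y$ meets the first part of $\Gamma$. Otherwise $Y(4)$ lies in the second part. This is a contradiction.

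Therefore $V\ge\theta pm\delta/51200\ge c_\alpha\,pn/\log n$. Together with \eqref{gatew}, this proves the claim.
\end{exmp}

\begin{exmp}[Jump Noise]\label{jump}
Let $n=1$, let $D$ be $\alpha$-stable, and replace $B_s$ in \eqref{oper} by $s-N_s$, where $N$ is a Poisson process of rate one. This is the noise $\int y\,\tilde N(dE_t,dy)$ of \cite{nn}, with a unit mass at $-1$ as L\'evy measure. We show that no inequality $V\le CW$ holds for all $f$ and $T$.

Parts (a) and (b) of Lemma \ref{lower} do not depend on the noise. Use them with $p$ small. Let $f$ be bounded and continuous, with $f=0$ on $(-\infty,4-\delta]$ and $\int_{4-\delta}^{4-\delta/2}\sqrt f\,dy\ge3$. The constant informed control $a=-(\tau-4+\delta)_+/\tau$ keeps $Y\le4-\delta$ until $\tau$. Hence
\[
W\le\E(\tau-4+\delta)_+^2\le C_\alpha\,p\delta^2 .
\]

Now take an uninformed control. Given $G$, with probability $e^{-4}$ there is no jump of $N$ in $[0,4]$, and then $\dot Y=1+a$. In that case either $\int_0^4|a|\,ds\ge\delta/2$, or $Y(4)>4-\delta/2$ and
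\[
\int_0^4\Big(f(Y)+\frac{a^2}2\Big)ds\ge\int_0^4\Big(f(Y)+\frac{\dot Y^2}4\Big)ds-2\ge\int_0^4\sqrt{f(Y)}\,|\dot Y|\,ds-2\ge1 .
\]
Markov's inequality and Lemma \ref{lower}(b) give $e^{-4}\le J/p+(32J/(\theta p\delta))^{1/2}$. So $V\ge c_\alpha p\delta\ge c_\alpha'\log(1/p)\,W$, and $p$ can be arbitrarily small.
\end{exmp}

\section{Time-changed Control with a Convex Running Cost}

We return to Brownian noise. When $f$ is convex, the optimal controls for different horizons can be averaged, and this lowers the order to $\sqrt n$ for stable clocks.

\begin{tm}[Convex Prophet Inequality for the Clock]\label{convex}
If $D$ is $\alpha$-stable and $f\ge0$ is convex, then the problem \eqref{state}--\eqref{cost} satisfies $V\le C_\alpha\sqrt n\,W$.
\end{tm}

\begin{proof}
We may take $f$ regular. Put $\delta=n^{-1/2}$. We first construct, for any $K>0$, a plan on $[0,K]$ with
\begin{equation}\label{avg}
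c(s)\le\frac{12}\delta\,w\big(K\wedge(1+\delta)^2s\big).
\end{equation}

Let $t_j=K(1+\delta)^j$ for integers $j\le0$, let $t_1=K$, and write $w_j=w(t_j)$. The Lipschitz feedback $a^j(s)=-\nabla w(t_j-s,Y^j(s))$ has cost $w_j$ on $[0,t_j]$ by It\^o's formula, so it is optimal for that horizon by \eqref{gibbs}. Drive all the processes $Y^j$ by the same Brownian motion.

The cost on $[0,t_j]$ is a convex functional of $a$ plus $\frac12\E\int|a|^2$. It is minimized by $a^j$, and its value at $a^{j+1}$ is at most $w_{j+1}$. Hence $\frac12\E\int_0^{t_j}|a^{j+1}-a^j|^2ds\le w_{j+1}-w_j$, and
\begin{equation}\label{close}
\E|Y^{j+1}(s)-Y^j(s)|^2\le2t_j(w_{j+1}-w_j),\qquad s\le t_j .
\end{equation}
Also, each of $a^j$ and $a^{j+1}$ costs at least $w_{j-1}$ on $[0,t_{j-1}]$. So each costs at most $w_{j+1}-w_{j-1}$ on $I_j=[t_{j-1},t_j]$.

On $I_j$, $j\le0$, set $Y=(1-\lambda)Y^j+\lambda Y^{j+1}$, where $\lambda$ increases linearly from $0$ to $1$. The process $Y$ is continuous on $(0,K]$ and tends to $0$ in $L^2$ as $s\to0$. It is driven by $B$, with drift
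\[
(1-\lambda)a^j+\lambda a^{j+1}+(Y^{j+1}-Y^j)/|I_j| .
\]
By convexity, \eqref{close} and $t_j/|I_j|\le2/\delta$, its cost on $I_j$ is at most
\[
4(w_{j+1}-w_{j-1})+\frac4\delta(w_{j+1}-w_j).
\]
These bounds telescope, so the cost on $[0,t_j]$ is at most $12w_{j+1}/\delta$. By Lemma \ref{entropy}(a), the law of $Y$ satisfies \eqref{avg}.

Now put $p=e^{-\sqrt n}$. Given $(t,y)$ with $t>0$, choose $K$ with $P(E_t>K)=p$. For $s\le K$, \eqref{rev} gives
\[
P\big((1+\delta)^2E_t>s\big)\le P(E_t>s)^{1-2\gamma\delta}\le e^{2\gamma}P(E_t>s).
\]
Integrate this against $dw(s,y)$ over $[0,K]$. By \eqref{avg} and Lemma \ref{zigzag},
\begin{equation}\label{cvxbound}
\bar V(t,y)\le\sqrt n\,\big(84e^{2\gamma}\,\E w(K\wedge E_t,y)+2p\big).
\end{equation}
This proves the theorem when $W\ge p/2$. At a point with $Q(t,y)=p/2$ we have $q(K,y)\le1/2$, so $\E w(K\wedge E_t,y)\le2Q(t,y)=p$. Then \eqref{cvxbound} gives $\bar V(t,y)\le C_\alpha\sqrt n\,p/2$. Lemma \ref{wait}, at the level $p/2$, covers the case $W<p/2$.
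\end{proof}

\begin{exmp}[Confinement to a Ball]\label{ball}
Let $D$ be $\alpha$-stable. We show that $\mathcal R_n^{\rm cvx}\ge c_\alpha\sqrt n$, and again may assume that $n$ is large. Use Lemma \ref{lower} with $p=e^{-\sqrt n}$, so that $\delta=n^{-1/2}$. Let
\[
R=2\sqrt n-11,\qquad\Gamma=\{|y|\ge R+1\},\qquad f(y)=k(|y|-R)_+,
\]
with $k$ as in Lemma \ref{lower}(c).

\emph{The uninformed value.} By the central limit theorem, $|B_4|\ge2\sqrt n-5$ with probability at least $9/10$. If an uninformed control has $J\le np$, Lemma \ref{lower}(c) therefore gives $\int_0^4|a|\,ds\ge5$ with probability at least $1/2$ given $G$. By Lemma \ref{lower}(b), $8\delta J/(\theta p)\ge4$. Thus
\begin{equation}\label{ballv}
V\ge\theta p\sqrt n/2 .
\end{equation}

\emph{The informed value.} Let $\Omega_s$ be the set of paths that stay in $\{|y|\le R\}$ during $[0,s]$. Then $w(s)\le-\log P_0(\Omega_s)$. We claim that
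\begin{equation}\label{ballw}
w(4-z\delta)\le2e^{-(z/4-11)^2/8}\quad(z\ge60),\qquad w(4+z\delta)\le C(1+z^2)\quad(z\ge0),
\end{equation}
where $w=0$ at negative times.

For $s=4-z\delta>0$ we have $R-\sqrt{ns}\ge z/4-11$. Gaussian concentration gives $\E e^{\lambda|B_s|}\le e^{\lambda\sqrt{ns}+2\lambda^2}$ for $\lambda>0$. By Doob's inequality, $1-P_0(\Omega_s)\le e^{-(z/4-11)^2/8}\le1/2$. This is the first bound.

For $s=4+z\delta\le5$, use the feedback $a=-\kappa Y$, where $\kappa=1/s_1-1/s\in(0,1)$, $s_1=4-C_1\delta$, and $C_1$ is a large absolute constant. For $t\le s$, the coordinates of $Y(t)$ have variance
\[
v_t=\frac{1-e^{-2\kappa t}}{2\kappa}\le\frac t{1+\kappa t}\le s_1 .
\]
The process $e^{2\kappa t}(|Y(t)|^2-nv_t)$ is a martingale with variance at most $Cn$, where $C$ does not depend on $C_1$. Since $R^2-ns_1\ge(C_1-44)\sqrt n$, Doob's inequality gives $P(Y\in\Omega_s)\ge1/2$ for $C_1$ large. The control cost is at most $10n\kappa^2\le C(1+z^2)$. Now \eqref{gibbs} with $\Phi=-1_{\Omega_s}\log P_0(\Omega_s)$ gives the second bound for $s\le5$.

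For $s>5$, confining $B$ to the cube $[-1,1]^n$ gives $w(s)\le Cns\le5Cz^2$. This proves \eqref{ballw}.

By \eqref{ballw}, the monotonicity of $w$ and Lemma \ref{lower}(a),
\[
W\le\sum_{j\in\mathbb Z}P(\tau>4+j\delta)\,w\big(4+(j+1)\delta\big)\le C_\alpha\,p .
\]
With \eqref{ballv} this gives $V\ge c_\alpha\sqrt n\,W$, and the proof of \eqref{main2} is complete.
\end{exmp}

\end{document}
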